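# Adjusted MAGMAR(1,1)-Copulas Are Dense among Stationary Ergodic Copula Time Series with Finite Information Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MAGMAR-copula model feeds a moving aggregate (MAG) into a copula autoregression and then adjusts the margin to uniformity. We ask which dynamics it can describe when its pair copulas are unrestricted. Take any stationary ergodic series with a continuous margin and finite mutual information between present and past. We prove that one adjusted MAGMAR(1,1) model comes within any given $\varepsilon$ of its expected exact log-likelihood per observation, at all sample sizes simultaneously. Both copulas have smooth positive densities and arise from a recursion $X_t=a(X_{t-1})+b(e_{t-1})+e_t$ with Gaussian noise. The MAGMAR$(p,q)$ class has this approximation property if and only if $p\ge1$ and $q\ge1$. Simplified stationary D-vines lack it even when their order is unbounded. The approximations of order (1,1) are not claimed to be invertible. If $p$ may grow and copula densities may vanish, invertible MAGMAR$(p,1)$ models suffice: they represent every positive checkerboard Markov chain exactly.

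*Keywords:* Copula-based time series, Kullback–Leibler divergence, Non-linear ARMA, Simplifying assumption, Universal approximation, Vine copula

## 1. Introduction

A copula-based time series model specifies the margin and the serial dependence of a stationary series separately. The Markov version goes back to Darsow et al. (1992) and Chen and Fan (2006). Higher orders are usually built from bivariate copulas arranged in a stationary D-vine (Nagler et al., 2022). Three extensions drop the Markov property: the common-innovations model of Joe (2014, Sect. 3.14), the infinite D-vines of Bladt and McNeil (2022), and the MAGMAR-copula model of Pappert (2024).

The case for these extensions is flexibility, and so far it has rested on examples. Pappert (2024) shows that the Gaussian ARMA model is nested in the MAGMAR model. Pappert and Joe (2026) recover a subset of the Gaussian ARMA processes, and the GARCH(1,1) process, from Joe's model. In the linear theory one knows more: ARMA spectra of growing order approximate every continuous spectral density. We ask for the corresponding statement about whole distributions.

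One might expect a negative answer. The MAGMAR model is assembled from functions of two variables, and it inherits the simplifying assumption of vine copulas. Its state also seems to have no room for memory. At order (1,1), one coordinate is the last observation and the other is an innovation independent of the earlier past.

We show that order (1,1) is nevertheless enough. Our targets are the stationary ergodic series with a continuous margin and finite mutual information between present and past. The pair copulas are not confined to a parametric family. There are three results.

1. Every target can be approximated by adjusted MAGMAR(1,1) models in Kullback–Leibler divergence per observation, uniformly over all sample sizes. The models are uniformly ergodic and have smooth positive copula densities. Each is a monotone transformation of an additive non-linear ARMA(1,1) process with Gaussian innovations.
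2. The order is minimal. The statement fails for pure MAG models of any fixed order, and for simplified stationary D-vines of all orders taken together.
3. Every positive checkerboard Markov chain of order $m$ is exactly an invertible adjusted MAGMAR$(m+2,1)$ series, provided copula densities may vanish on part of the square. Invertible models with one MAG-copula and unrestricted $p$ therefore also approximate every target.

The first result concerns the exact likelihood. It makes no claim about the recursive pseudo-likelihood started from a fixed innovation.

Sect. 2 sets up the models and reviews related work. Sect. 3 states the results. Sect. 4 applies them to volatility, long memory and specification testing, and Sect. 5 concludes. Supporting results and proofs are in the appendices.

## 2. Copula-based Time Series Models

### 2.1. D-vines and the MAGMAR model

Let $C_1,\dots,C_p$ be bivariate copulas with densities. For a series $\{U_t\}$ in $[0,1]$, set $F^0_t=B^0_t=U_t$ and

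$$
F^k_t=\partial_2C_k(F^{k-1}_t,B^{k-1}_{t-1}),\qquad B^k_t=\partial_1C_k(F^{k-1}_t,B^{k-1}_{t-1}),\qquad k=1,\dots,p. \tag{1}
$$

In the simplified stationary D-vine with these pair copulas, $F^k_t$ is the conditional distribution function of $U_t$ given its $k$ predecessors, evaluated at the data. Likewise $B^k_t$ is that of $U_{t-k}$ given its $k$ successors. We write $h=\partial_2C$. The inverse $h^{-1}$ is taken in the first argument, in the generalized sense if necessary.

Let $w_t$ be iid $U(0,1)$. The MAGMAR$(p,q)$ model of Pappert (2024) generates $U_t$ by solving $F^p_t=V_t$. Here $V_t$ is a conditional quantile function of the MAG-copula, evaluated at $w_t$ given $w_{t-1},\dots,w_{t-q}$. In particular, $V_t=w_t$ for $q=0$ and $V_t=h_\theta^{-1}(w_t,w_{t-1})$ for $q=1$. At order (1,1), with AR-copula $C_\phi$ and MAG-copula $C_\theta$, the equation is

$$
h_\phi(U_t,U_{t-1})=h_\theta^{-1}(w_t,w_{t-1}). \tag{2}
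$$

The last $p$ values of $U$ and the last $q$ innovations form a Markov chain, which we call the state chain.

**Definition 1.** Suppose that all pair copulas have densities and that the state chain has a unique invariant law. Let $\Psi$ be the stationary distribution function of $U_t$. The *adjusted series* is $\{\Psi(U_t)\}$, and $\mathcal M(p,q)$ denotes the set of laws of such series. The model is *invertible* if, in the stationary regime, $w_t$ is a function of $U_t,U_{t-1},\dots$

The classes $\mathcal M(p,q)$ increase in $p$ and $q$, since further lags can be given independence copulas.

### 2.2. Measuring the approximation error

After a probability integral transform, a target is a stationary series $\{\xi_t\}_{t\in\mathbb Z}$ with $U(0,1)$ margins. Denote its law by $P$ and the law of $(\xi_1,\dots,\xi_n)$ by $P_n$. Its *information rate* is the mutual information

$$
I_\infty=I(\xi_0;\xi_{-1},\xi_{-2},\dots).
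$$

This is the limiting expected copula log-likelihood per observation under the true law. Let $\mathcal P$ be the set of ergodic $P$ with $I_\infty<\infty$. We measure the error of a model $Q$ by

$$
\overline{\mathrm{KL}}(P,Q)=\sup_{n\ge1}\frac1n\,\mathrm{KL}(P_n\,\|\,Q_n).
$$

**Definition 2.** A class of stationary laws is *universal* if, for every $P\in\mathcal P$, the infimum of $\overline{\mathrm{KL}}(P,Q)$ over $Q$ in the class is zero.

The criterion controls both short windows and long-run forecasting. If $\overline{\mathrm{KL}}(P,Q)\le\varepsilon$, then Pinsker's inequality and the chain rule give, for every $n$,

$$
d_{TV}(P_n,Q_n)\le\sqrt{n\varepsilon/2},\qquad
\frac1n\sum_{t=1}^n\mathbb E\,d_{TV}\big(P^{(t)},Q^{(t)}\big)\le\sqrt{\varepsilon/2}. \tag{3}
$$

Here $P^{(t)}$ and $Q^{(t)}$ are the two predictive laws of $\xi_t$ given $\xi_1,\dots,\xi_{t-1}$, and the expectation is under $P$. None of these quantities changes when both series are given the same continuous margin.

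The following processes serve as intermediate approximations.

**Definition 3.** Let $K\ge2$ and $m\ge1$. Take a stationary Markov chain $\{Y_t\}$ of order $m$ on $\{0,\dots,K-1\}$, with uniform margin and strictly positive transition probabilities. Let $\{W_t\}$ be iid $U(0,1)$ and independent of it. Then $\{(Y_t+W_t)/K\}$ is a *positive checkerboard chain* of resolution $K$ and order $m$.

Write $r(y\mid\mathbf s)$ for the probability that the digit $y$ follows a finite, possibly empty, string $\mathbf s$. The law $R$ of the chain belongs to $\mathcal P$, and $R_n$ has density

$$
c^R_n(u_1,\dots,u_n)=\prod_{t=1}^nK\,r(y_t\mid y_1\cdots y_{t-1}),\qquad y_t=\lfloor Ku_t\rfloor. \tag{4}
$$

No simplifying assumption is imposed on $R$.

### 2.3. Review of related approximation results

The closest precedent is due to Bickel and Bühlmann (1996, 1997). They study the closure of linear processes of unrestricted order. They find that it contains Poisson sums of independent copies of a stationary process, and they deduce limits on tests of linearity. In our setting the order stays fixed, the error is measured in likelihood, and the target itself is approximated.

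For vine copulas, Mroz et al. (2021) prove that simplified copulas are dense in the uniform metric, but nowhere dense in total variation and Kullback–Leibler divergence. Our negative result for $q=0$ is an explicit stationary instance of that phenomenon. Universality theorems for recurrent systems with random inputs, such as those of Gonon and Ortega (2020), let the dimension of the state grow.

Our construction uses two familiar devices. One is to approximate a process by concatenating independent stretches of it. The other is to store a string in the digits of a real number and read it with an expanding map, as Siegelmann and Sontag (1995) do for neural networks. The task here is to carry out both within Eq. (2) while keeping control of the density.

## 3. Universality of MAGMAR-Copulas

### 3.1. The model of order (1,1)

Consider the additive recursion

$$
X_t=a(X_{t-1})+b(e_{t-1})+e_t,\qquad e_t\overset{iid}{\sim}N(0,1). \tag{5}
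$$

If $a$ and $b$ are bounded and smooth, a monotone change of scale turns Eq. (5) into Eq. (2); see Appendix A.1. The main result is that this subclass is already universal.

**Proposition 1 (Universality at order (1,1)).** *Let $P\in\mathcal P$ and $\varepsilon>0$. There are bounded $C^\infty$ functions $a$ and $b$ with the following properties.*

*i) Eq. (5) defines a MAGMAR(1,1) model with a uniformly ergodic state chain. Both copula densities are positive and $C^\infty$ on $(0,1)^2$.*

*ii) The law $Q$ of the adjusted series satisfies $\mathrm{KL}(P_n\|Q_n)\le n\varepsilon$ for all $n\ge1$.*

*Proof.* See Appendix B.1. ∎

The memory is carried by the difference $Z_t=X_t-e_t$. Fix centers $Dy$, $y=0,\dots,K-1$, with a large spacing $D$, and a much larger number $M$. Let $a(x)=M(x-Dy)$ near each center, and let $b(e)=-Me$ for moderate $e$. In this region the AR and MAG parts have a common explosive factor. The innovation cancels, and

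$$
Z_{t+1}=M(Z_t-Dy).
$$

If $Z_t=D(Y_t+Y_{t+1}/M+Y_{t+2}/M^2+\cdots)$, the recursion therefore reads out a stored string one digit at a time. The noise $e_t$ conceals the digits still to come. Occasionally an innovation is large. Then $a$ vanishes, and a rapidly oscillating branch of $b$ converts the fine digits of that innovation into a new stored string with the desired law.

### 3.2. Necessity of both parts

**Proposition 2 (Minimal orders).** *There is a $P\in\mathcal P$ with the following properties.*

*i) Every simplified stationary D-vine process $Q$ whose pair copulas have densities, of finite or infinite order, satisfies $d_{TV}(P_3,Q_3)\ge1/324$.*

*ii) If $3k>q$, every $Q\in\mathcal M(0,q)$ satisfies $d_{TV}(P_{3k+1},Q_{3k+1})\ge108^{-k}/6$.*

*Hence $\mathcal M(p,q)$ is universal if and only if $p\ge1$ and $q\ge1$.*

*Proof.* See Appendix B.2. ∎

Part i) covers the infinite partial dependence model of Bladt and McNeil (2022). Thus two pair copulas in a MAGMAR model can approximate laws that infinitely many pair copulas in a D-vine cannot.

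### 3.3. Invertible models

The construction behind Proposition 1 relies on hiding the innovations. If the AR order may grow, they can be made observable.

**Proposition 3 (Exact invertible representation).** *Every positive checkerboard chain of order $m$ belongs to $\mathcal M(m+2,1)$. The representation can be chosen such that*

*i) the state chain is uniformly ergodic;*

*ii) in the stationary regime, $w_t$ is the value at the current observation of its true predictive distribution function, and hence a function of $U_t,\dots,U_{t-m}$;*

*iii) all pair copulas have bounded densities, and the MAG-copula depends only on the resolution $K$.*

*The densities of the MAG-copula and of the last AR-copula vanish on parts of the square. With such copulas admitted, the invertible models in $\bigcup_p\mathcal M(p,1)$ form a universal class.*

*Proof.* See Appendix B.3. ∎

One MAG term therefore removes the restriction caused by the simplifying assumption, even for Markov targets. The adjustment $\Psi$, which Pappert and Joe (2026) regard as a drawback of the model, is essential to this construction. The MAG part confines the unadjusted series to a short interval, on which a simplified vine can imitate a non-simplified one. The adjustment then stretches that interval to $(0,1)$.

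## 4. Application to Volatility, Long Memory and Specification Testing

Proposition 1 requires no mixing rate and no smoothness of the target. It covers the two standard forms of persistence.

A strictly stationary GARCH process with Gaussian innovations and positive intercept is ergodic and has a finite moment of some positive order (Francq and Zakoïan, 2019, Ch. 2). Its marginal entropy is therefore finite. Its conditional variance is bounded away from zero, so $I_\infty<\infty$.

A stationary Gaussian process with a log-integrable spectral density is also ergodic. Its information rate is half the logarithm of the ratio of its variance to its innovation variance, which is finite. This includes stationary ARFIMA processes.

In both cases, MAGMAR(1,1) models reproduce the predictive distributions to any accuracy in the sense of Eq. (3). The approximating models themselves mix geometrically. The same flexibility rules out a general specification test.

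**Proposition 4 (No omnibus test).** *Let $n\ge2$, and let $\chi:[0,1]^n\to[0,1]$ be a test with $\mathbb E_Q\chi\le\alpha$ for all $Q\in\mathcal M(1,1)$. Then $\mathbb E_P\chi\le\alpha$ for every stationary $P$ with uniform margins for which $P_n$ has a density.*

*Proof.* See Appendix B.4. ∎

Neither ergodicity nor a finite information rate is assumed here. A goodness-of-fit test can have power against such alternatives only if its null hypothesis restricts the MAGMAR class further, for example to given copula families.

## 5. Conclusion

With unrestricted pair copulas, the adjusted MAGMAR model of order (1,1) approximates every stationary ergodic copula time series with finite information rate. Neither part of the model can be dropped at fixed order. If the AR order may grow and densities may vanish, the approximating models can be taken invertible.

These are approximation results. The copulas become more complicated as the error decreases, and we have proved nothing about estimation rates or low-dimensional parametric families. We also do not know whether invertible MAGMAR models of some fixed order are universal.

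## References

Bickel, P.J., Bühlmann, P., 1996. What is a linear process? *Proceedings of the National Academy of Sciences* 93, 12128–12131.

Bickel, P.J., Bühlmann, P., 1997. Closure of linear processes. *Journal of Theoretical Probability* 10, 445–479.

Bladt, M., McNeil, A.J., 2022. Time series with infinite-order partial copula dependence. *Dependence Modeling* 10, 87–107.

Chen, X., Fan, Y., 2006. Estimation of copula-based semiparametric time series models. *Journal of Econometrics* 130, 307–335.

Darsow, W.F., Nguyen, B., Olsen, E.T., 1992. Copulas and Markov processes. *Illinois Journal of Mathematics* 36, 600–642.

Francq, C., Zakoïan, J.-M., 2019. *GARCH Models*, 2nd ed. Wiley.

Gonon, L., Ortega, J.-P., 2020. Reservoir computing universality with stochastic inputs. *IEEE Transactions on Neural Networks and Learning Systems* 31, 100–112.

Gray, R.M., 2011. *Entropy and Information Theory*, 2nd ed. Springer.

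Joe, H., 2014. *Dependence Modeling with Copulas*. CRC Press.

Mroz, T., Fuchs, S., Trutschnig, W., 2021. How simplifying and flexible is the simplifying assumption in pair-copula constructions – analytic answers in dimension three and a glimpse beyond. *Electronic Journal of Statistics* 15, 1951–1992.

Nagler, T., Krüger, D., Min, A., 2022. Stationary vine copula models for multivariate time series. *Journal of Econometrics* 227, 305–324.

Pappert, S., 2024. Moving aggregate modified autoregressive copula-based time series models (MAGMAR-copulas). arXiv:2402.01491.

Pappert, S., Joe, H., 2026. Copula-based time series for non-Gaussian and non-Markovian stationary processes. arXiv:2604.01500.

Siegelmann, H.T., Sontag, E.D., 1995. On the computational power of neural nets. *Journal of Computer and System Sciences* 50, 132–150.

## Appendix A. Supporting Results

Throughout, $\Phi$ and $\varphi$ are the standard normal distribution function and density. We use Doeblin's theorem: if some iterate of a Markov kernel dominates one fixed non-zero measure from every starting point, then the chain has a unique invariant law and is uniformly ergodic.

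### A.1. The additive recursion as a MAGMAR model

**Lemma A.1.** *Let $a$ and $b$ be bounded and $C^\infty$. There is an increasing bijection $G:\mathbb R\to(0,1)$ such that the substitution $U_t=G(X_t)$, $w_t=\Phi(e_t)$ turns Eq. (5) into Eq. (2), with copula densities that are positive and $C^\infty$ on $(0,1)^2$.*

*Proof.* Let $H$ be the distribution function of $b(e_0)+e_1$, and let $C_\theta$ be the copula of $(b(e_0)+e_1,e_0)$.

Consider the auxiliary chain $X'_t=a(X'_{t-1})+\zeta_t$, where the $\zeta_t$ are iid with law $H$. Since $a$ is bounded, Doeblin's theorem applies. Let $G$ be the stationary distribution function, and let $C_\phi$ be the copula of the stationary pair $(X'_t,X'_{t-1})$.

Both $G$ and $H$ are Gaussian location mixtures, so they are smooth diffeomorphisms onto $(0,1)$. We have

$$
h_\phi(u,v)=H\big(G^{-1}(u)-a(G^{-1}(v))\big),\qquad h_\theta(u,v)=\Phi\big(H^{-1}(u)-b(\Phi^{-1}(v))\big).
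$$

Their derivatives in $u$ are smooth and positive. Eq. (2) now reads $H(X_t-a(X_{t-1}))=H(b(e_{t-1})+e_t)$, which is Eq. (5). ∎

The adjusted series is therefore $\{F_X(X_t)\}$, where $F_X$ is the stationary distribution function of $X_t$.

### A.2. Approximation by checkerboard chains

**Lemma A.2.** *For $P\in\mathcal P$ and $\varepsilon>0$, there is a positive checkerboard chain $R$ with $\overline{\mathrm{KL}}(P,R)\le3\varepsilon$.*

*Proof.* Let $I_k=I(\xi_0;\xi_{-1},\dots,\xi_{-k})$, with $I_0=0$. By the chain rule, the divergence of $P_n$ from Lebesgue measure is $I_0+\dots+I_{n-1}$.

Mutual information is continuous along increasing generating sequences of $\sigma$-fields (Gray, 2011). We can therefore choose $m\ge1$ with $I_m>I_\infty-\varepsilon$. We can then choose a power of two $K\ge2$ such that the corresponding quantities $I_k^K$ for $Y_t=\lfloor K\xi_t\rfloor$ satisfy $I^K_k>I_k-\varepsilon$ for all $k\le m$.

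Mix the law of $(Y_0,\dots,Y_m)$ with the uniform law, giving the latter weight $\zeta>0$. The mixture is positive and has uniform margins, and its first and last $m$ coordinates have the same law. It thus defines a positive checkerboard chain. As $\zeta\to0$,

$$
\mathbb E\log\big(K\,r(Y_0\mid Y_{-k}\cdots Y_{-1})\big)\to I_k^K\qquad(k\le m).
$$

For small $\zeta$, the expected logarithm of the $t$-th factor in Eq. (4) is therefore at least $I_{t-1}-3\varepsilon$ for every $t$. Summing over $t$ proves the claim. ∎

## Appendix B. Proofs

### B.1. Proof of Proposition 1: Universality at order (1,1)

By Lemma A.2, it suffices to fix a positive checkerboard chain $R$ and $\varepsilon>0$, and to construct a model whose adjusted densities $c^Q_n$ satisfy

$$
\mathbb E\log c^Q_n(\xi_1,\dots,\xi_n)\ge\mathbb E\log c^R_n(\xi_1,\dots,\xi_n)-n\varepsilon\qquad\text{for all }n. \tag{6}
$$

Let $r_*>0$ be the smallest of the probabilities $r(y\mid\mathbf s)$.

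**Step 1: Construction.** Fix $\delta\in(0,1)$. Define $d>0$ by $\mathbb P(|e_t|>d)=\delta$, and put $I_*=[\delta/(8K),\delta/(4K)]$. For a large integer $M$, set

$$
D=\log M,\qquad\tau=KD/M,\qquad A=(d+1)M.
$$

By ergodicity there is an integer $N\ge M$ with

$$
\mathbb P(\xi_i\notin I_*\text{ for }i=1,\dots,N)\le1/M. \tag{7}
$$

Put $\eta=1/(NM)\le\tau$.

We write $\widetilde O(M^{-1})$ for a quantity bounded in absolute value by $C(\log M)^C/M$. Here and below, constants depend only on $R$ and $\delta$. In particular, they do not depend on $N$, $t$ or $n$. We always take $M$ sufficiently large in terms of $R$ and $\delta$.

For $x\in\mathbb R$, let $y(x)\in\{0,\dots,K-1\}$ index the nearest center $Dy$, and put $\Delta(x)=x-Dy(x)$. Partition the line into

$$
\mathcal R=\{|\Delta|\le d\},\qquad\mathcal S=\{d<|\Delta|<d+\eta\},\qquad\mathcal O=\{|\Delta|\ge d+\eta\}.
$$

Also put $\mathcal L=\{d+3\tau\le|\Delta|<D/2\}\subset\mathcal O$. Strings will be read on $\mathcal R$ and loaded on $\mathcal L$.

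The laws of stored strings are defined recursively. Let $\nu_0^{\mathbf s}=U[0,1]$. For $\ell\ge1$, let $\nu_\ell^{\mathbf s}$ be the law of

$$
DY+Z'/M,\qquad\text{where }Y\sim r(\cdot\mid\mathbf s)\text{ and }(Z'\mid Y=y)\sim\nu^{\mathbf sy}_{\ell-1}.
$$

Each $\nu_\ell^{\mathbf s}$ is a finite mixture of uniform laws on subintervals of $[0,KD]$ of length $M^{-\ell}$. For $\ell\ge1$, its component with $Y=y$ is supported on $[Dy,Dy+\tau]$. We omit the superscript when $\mathbf s$ is empty. Stationarity of $R$ gives

$$
\frac1K\sum_y\nu^y_{\ell}=\nu_{\ell}. \tag{8}
$$

Next choose a $C^\infty$ function $\beta$ with period $M^{-2N}$ and $|\beta|\le5A$. We require that its value at a uniformly distributed point of a period has a law $\kappa$ satisfying

$$
\kappa\ge(1-2M^{-5})\,\nu_{2N}+M^{-5}\,U[-4A,4A]. \tag{9}
$$

To obtain $\beta$, note that the right side is a finite combination of uniform laws with total mass less than one. Give each of them its own closed subinterval inside a period, of relative length equal to its weight. Map that subinterval affinely onto the support, and interpolate smoothly across the gaps.

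Finally, let $a$ be a $C^\infty$ function with

$$
a=M\Delta\ \text{ on }\mathcal R,\qquad a=0\ \text{ on }\mathcal O,\qquad|a|\le A.
$$

Let $b(e)=-Me$ for $|e|\le d+\tau$ and $b(e)=\beta(e)$ for $|e|\ge d+2\tau$. In between, let $b$ be a convex combination of these two expressions with smooth weights.

**Step 2: One-step inequalities.** The variable $Z_t=X_t-e_t$ is independent of $e_t$ and satisfies $Z_{t+1}=a(X_t)+b(X_t-Z_t)$. For a finite measure $\pi$, let $T_x\pi$ be the image of $\varphi(x-z)\pi(dz)$ under the map $z\mapsto a(x)+b(x-z)$. The operator $T_x$ is linear and preserves order.

The transition kernel $\Pi$ of $\{Z_t\}$ is given by $\pi\Pi=\int T_x\pi\,dx$. If $Z_1\sim\mu$, then $(X_1,\dots,X_n)$ has density

$$
f_n(x_1,\dots,x_n)=(T_{x_n}\cdots T_{x_1}\mu)(\mathbb R). \tag{10}
$$

Let $1\le\ell\le2N$ and $y=y(x)$. Put $\gamma(x,\mathbf s)=\exp(-D\tau)\,r(y\mid\mathbf s)\,\varphi(\Delta(x))$. We claim that

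$$
T_x\nu_\ell^{\mathbf s}\ge\gamma(x,\mathbf s)\,\nu_{\ell-1}^{\mathbf sy}\quad(x\in\mathcal R),\qquad\quad
T_x\nu_\ell^{\mathbf s}\ge\gamma(x,\mathbf s)\,\kappa\quad(x\in\mathcal L). \tag{11}
$$

To see this, keep only the component $z=Dy+z'/M$. On it, $\varphi(x-z)\ge\exp(-D\tau)\varphi(\Delta(x))$.

- If $x\in\mathcal R$, then $|x-z|\le d+\tau$. Hence $a(x)+b(x-z)=M(z-Dy)=z'$.
- If $x\in\mathcal L$, then $a(x)=0$ and $|x-z|\ge d+2\tau$, so the new value is $\beta(x-z)$. The component is a mixture of uniform laws on intervals whose lengths are multiples of the period. Its image is therefore $\kappa$.

We also need a cruder bound for observations that do not fit the stored string. Let $\lambda=U[-3A,3A]$, and let $\kappa_x$ be $\kappa$ translated by $a(x)$. By Eq. (9), $\kappa_x\ge M^{-6}\lambda$ for every $x$. For a constant $C_1$ we have

$$
T_x\pi\ge\omega(x)\,\kappa_x,\qquad\omega(x)=\exp\big(-C_1D^2-(|x|-3A)_+^2\big), \tag{12}
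$$

in each of the following two cases.

- *Case $\pi=\nu_\ell^{\mathbf s}$ and $x\in\mathcal R\cup\mathcal L$.* Keep a component whose leading digit differs from $y(x)$. It has weight at least $r_*$, and on it $D/2-\tau\le|x-z|\le KD$. Hence $T_x\pi\ge r_*\varphi(KD)\kappa_x$.
- *Case $\pi=\lambda$ and $x$ arbitrary.* There is a unit interval in $[-3A,3A]$ on which $d+1\le|x-z|\le d+2+(|x|-3A)_+$. Hence $T_x\lambda\ge(6A)^{-1}\varphi\big(d+2+(|x|-3A)_+\big)\kappa_x$.

**Step 3: The stationary law.** Divide the line into consecutive periods $I$ of $\beta$. Put $g(z)=\sum_I|I|\inf_I\varphi$, where the sum runs over the periods with $I\subset\{|e|\ge d+2\tau\}$ and $z+I\subset\mathcal O$. An innovation $e$ in such a period moves $z$ to $\beta(e)$. Define $\Pi_0$ by $\pi\Pi_0=\int_{\mathcal R}T_x\pi\,dx$. Then

$$
\Pi(z,\cdot)\ge\Pi_0(z,\cdot)+g(z)\kappa. \tag{13}
$$

The complement of $\mathcal O$ consists of intervals shorter than $2d+4$, separated by gaps longer than $2d+6$. For every $z$, at least one of the two intervals $z\pm[d+2,d+3]$ therefore lies in $\mathcal O$. Thus

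$$
g(z)\ge g_0:=\varphi(d+3)/2\qquad\text{for all }z.
$$

By Doeblin's theorem, $\{Z_t\}$ is uniformly ergodic, and so is $\{(Z_t,e_t)\}$. Together with Lemma A.1, this proves part i).

If $z$ is within $\tau$ of a center, every period contained in $\{d+2\tau\le|e|\le D/2\}$ contributes to $g(z)$. For such $z$ we get $g(z)\ge\delta-\widetilde O(M^{-1})$.

Let $\mu$ be the invariant law, and put $\bar g=\int g\,d\mu$. Eqs. (8) and (11) give $\nu_\ell\Pi_0\ge\rho\,\nu_{\ell-1}$ with $\rho=\exp(-D\tau)(1-\delta)$. Eq. (13) gives $\mu\ge\bar g\kappa+\mu\Pi_0$. Iterating, we obtain

$$
\mu\ge\mu_0:=\bar g\,(1-2M^{-5})\sum_{j=0}^{N-1}\rho^j\nu_{2N-j},\qquad\text{and also}\qquad\mu\ge g_0M^{-6}\lambda. \tag{14}
$$

Since $N\ge M$, the mass of $\mu_0$ is $|\mu_0|=\bar g/\delta+\widetilde O(M^{-1})$. Integrate $g$ separately against $\mu_0$ and $\mu-\mu_0$. This yields

$$
\bar g\ge\delta|\mu_0|+g_0(1-|\mu_0|)-\widetilde O(M^{-1})=\bar g+g_0(1-|\mu_0|)-\widetilde O(M^{-1}).
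$$

Consequently,

$$
|\mu_0|=1-\widetilde O(M^{-1}). \tag{15}
$$

**Step 4: The adjustment.** Let $f=\mu*\varphi\le1$ be the stationary density of $X_t$, and put $f_0(x)=\varphi(\Delta(x))/K$. Under each $\nu_\ell$ with $\ell\ge1$, the state lies within $\tau$ of a uniformly chosen center. Eq. (15) and the Gaussian tail bound at $D/2$ therefore give

$$
\|f-f_0\|_1=\widetilde O(M^{-1}). \tag{16}
$$

In particular, $F_X(Dy+e)=(y+\Phi(e))/K+\widetilde O(M^{-1})$, uniformly for $|e|\le D/2$.

Now put the target series on the scale of the model. Define

$$
x_t=F_X^{-1}(\xi_t),\qquad y_t=y(x_t),\qquad Y_t=\lfloor K\xi_t\rfloor.
$$

Each $x_t$ has density $f$. It follows that

$$
\begin{gathered}
\mathbb P(x_t\notin\mathcal R)=\delta+\widetilde O(M^{-1}),\qquad
\mathbb P(x_t\notin\mathcal R\cup\mathcal L)+\mathbb P(y_t\ne Y_t)=\widetilde O(M^{-1}),\\
\mathbb P(x_t\in\mathcal S)\le2K\eta,\qquad\quad\xi_t\in I_*\ \Longrightarrow\ x_t\in\mathcal L.
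\end{gathered} \tag{17}
$$

The implication holds because $F_X(-D/2)\to0$ and $F_X(-d-3\tau)\to\delta/(2K)$ as $M\to\infty$.

We also need a tail estimate. We have $|b(e)|>A$ only where $|\beta(e)|>A$. By Eq. (9), the latter set fills a fraction at most $2M^{-5}$ of each period, so its Gaussian probability is $O(M^{-5})$. Hence $\mathbb P(|Z_t|>2A)=O(M^{-5})$, while $|Z_t|\le6A$ always. Therefore

$$
\mathbb E(|x_t|-3A)_+^2\le2\,\mathbb E(|Z_t|-2A)_+^2+2\,\mathbb E(|e_t|-A)_+^2=O(M^{-3}). \tag{18}
$$

**Step 5: A pathwise lower bound for the density.** For $t\ge1$, let $k_t$ be the largest $k\in\{0,\dots,t-1\}$ with $x_{t-k},\dots,x_{t-1}\in\mathcal R$. Put $\mathbf s_t=y_{t-k_t}\cdots y_{t-1}$. Call $t$ *coded* if all of the following hold:

- $x_t\in\mathcal R\cup\mathcal L$;
- $k_t<N$;
- either $k_t=t-1$ or $x_{t-k_t-1}\in\mathcal O$.

The last two conditions hold whenever $x_{t-N},\dots,x_{t-1}$ include a point of $\mathcal L$ and no point of $\mathcal S$. By Eqs. (7) and (17),

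$$
\mathbb P(t\text{ is not coded})\le\widetilde O(M^{-1})+1/M+2KN\eta=\widetilde O(M^{-1}). \tag{19}
$$

Put $\pi_t=\nu^{\mathbf s_t}_{2N-k_t}$ if $t$ is coded, and $\pi_t=\lambda$ otherwise. Let $E_t$ be the event that both $t$ and $t+1$ are coded. We claim that

$$
T_{x_t}\pi_t\ge\gamma_t\,\pi_{t+1},\qquad
\gamma_t=\begin{cases}(1-2M^{-5})\,\gamma(x_t,\mathbf s_t)&\text{on }E_t,\\ M^{-6}\,\omega(x_t)&\text{otherwise.}\end{cases} \tag{20}
$$

On $E_t$, this follows from Eqs. (9) and (11). If $t+1$ is not coded, it follows from Eq. (12) and $\kappa_x\ge M^{-6}\lambda$.

In the remaining case, $t+1$ is coded and $t$ is not. Then $x_t\notin\mathcal R$, since otherwise $t$ would be coded too. Hence $x_t\in\mathcal O$, $\kappa_{x_t}=\kappa$ and $\pi_{t+1}=\nu_{2N}$. Eqs. (9) and (12) now give the claim.

For any $j<N$, we may replace $2N$ by $2N-j$ in the definition of $\pi_t$ at the times with $k_t=t-1$. The subscripts stay positive, and Eq. (20) holds with the same numbers $\gamma_t$. If time $1$ is coded, we apply this to each component of $\mu_0$. Otherwise we use the second bound in Eq. (14). Eq. (10) then gives

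$$
f_n(x_1,\dots,x_n)\ge\gamma_0\prod_{t=1}^n\gamma_t,
$$

where $\gamma_0=|\mu_0|$ if time $1$ is coded and $\gamma_0=g_0M^{-6}$ otherwise.

**Step 6: Expectations.** Since $c^Q_n(\xi_1,\dots,\xi_n)=f_n(x_1,\dots,x_n)/\prod_tf(x_t)$, we have

$$
\mathbb E\log c_n^Q(\xi_1,\dots,\xi_n)\ge\mathbb E\log\gamma_0+\sum_{t=1}^n\mathbb E\log\frac{\gamma_t}{f(x_t)}.
$$

Eqs. (15) and (19) give $\mathbb E\log\gamma_0\ge-\widetilde O(M^{-1})$. Off $E_t$ we use $f\le1$. By Eqs. (18) and (19), the complement of $E_t$ contributes at least $-\widetilde O(M^{-1})$ to the $t$-th summand.

On $E_t$ we have

$$
\log\frac{\gamma_t}{f(x_t)}=\log\big(Kr(y_t\mid\mathbf s_t)\big)-\log\frac{f(x_t)}{f_0(x_t)}+\widetilde O(M^{-1}).
$$

For the middle term, note that $\log(f/f_0)\le CD^2$ on $\mathcal R\cup\mathcal L$, and that

$$
f\log^+(f/f_0)\le(f-f_0)_+\big(1+\log^+(f/f_0)\big).
$$

Eq. (16) therefore gives $\mathbb E\big[1_{E_t}\log^+(f(x_t)/f_0(x_t))\big]=\widetilde O(M^{-1})$.

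It remains to compare $1_{E_t}\log(Kr(y_t\mid\mathbf s_t))$ with $\log(Kr(Y_t\mid Y_1\cdots Y_{t-1}))$. Both are bounded in absolute value by $\log(K/r_*)$. Since $R$ has order $m$, they agree when $E_t$ holds, $x_{t-m},\dots,x_{t-1}\in\mathcal R$, and $y_i=Y_i$ for $t-m\le i\le t$. By Eqs. (17) and (19), this fails with probability at most $m\delta+\widetilde O(M^{-1})$.

Collecting terms and using Eq. (4), we obtain, for all $n$,

$$
\frac1n\mathbb E\log c_n^Q(\xi_1,\dots,\xi_n)\ge\frac1n\mathbb E\log c_n^R(\xi_1,\dots,\xi_n)-2m\delta\log(K/r_*)-\widetilde O(M^{-1}).
$$

Choosing first $\delta$ small and then $M$ large gives Eq. (6). ∎

### B.2. Proof of Proposition 2: Minimal orders

Put $\psi(u)=1-2u$. Let $P$ be the stationary Markov chain of order two in which three consecutive values have density

$$
1+\tfrac12\psi(u_1)\psi(u_2)\psi(u_3).
$$

Two consecutive values are independent and uniform, so this expression is also the transition density. It lies in $[1/2,3/2]$. Hence $P\in\mathcal P$.

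i) Let $\{U_t\}$ have law $Q$, and put $\vartheta=d_{TV}(P_3,Q_3)$. By the simplifying assumption, the pair $(F^1_3,B^1_2)$ is independent of $U_2$. Thus

$$
\mathbb E_Q\big[\psi(B^1_2)\psi(U_2)\psi(F^1_3)\big]=0.
$$

Since $P_2$ is Lebesgue measure and $U_2$ is uniform,

$$
\mathbb E_Q|F^1_3-U_3|\le\int_0^1\sup_u|\partial_2C_1(u,v)-u|\,dv\le d_{TV}(P_2,Q_2)\le\vartheta.
$$

In the same way, $\mathbb E_Q|B^1_2-U_1|\le\vartheta$. It follows that $|\mathbb E_Q[\psi(U_1)\psi(U_2)\psi(U_3)]|\le4\vartheta$. Under $P$ the same product has expectation $1/54$, and the two expectations differ by at most $2\vartheta$. Hence $\vartheta\ge1/324$.

ii) Under $P$, the conditional means of $\psi(\xi_t)$ and $\psi(\xi_t)^2$ given the past are $\psi(\xi_{t-1})\psi(\xi_{t-2})/6$ and $1/3$. Conditioning three times gives

$$
\mathbb E[\psi(\xi_t)\mid\xi_{t-3},\xi_{t-4},\dots]=\psi(\xi_{t-3})/108.
$$

Thus $\mathbb E[\psi(\xi_1)\psi(\xi_{3k+1})]=108^{-k}/3$. A law in $\mathcal M(0,q)$ is $q$-dependent with uniform margins, so the corresponding expectation vanishes for $3k>q$. This proves the bound.

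The final statement follows from i), ii), Eq. (3) and Proposition 1. ∎

### B.3. Proof of Proposition 3: Exact invertible representation

Put $p=m+2$ and $J=2K+1$. As MAG-copula, take the one with density $J$ on the $J$ diagonal squares of side $1/J$. Then

$$
V_t=\big(\lfloor Jw_{t-1}\rfloor+w_t\big)/J. \tag{21}
$$

The first $p-1$ AR-copulas will record the recent history in both residuals of Eq. (1). The last one will use that record to produce the required transition.

**Step 1: Words.** The target has finitely many transition densities, all positive and at most $K$. Cut $[0,1)$ at the multiples of $1/K$ and at the $i/J$-quantiles of all these densities. Call the resulting half-open intervals *letters*.

The word $\omega$ formed by the letters of $\xi_{t-m-1},\dots,\xi_{t-1}$ has length $p-1$. It determines two things:

- the conditional density $\varrho_\omega$ of $\xi_t$;
- the integer $j_\omega=\lfloor JW\rfloor$, where $W$ is the conditional distribution function of $\xi_{t-1}$ given its $m$ predecessors, evaluated at $\xi_{t-1}$.

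Every value in $\{0,\dots,J-1\}$ occurs as some $j_\omega$.

Fix $s=1/(100pJ^2)$, and let $\eta>0$ be sufficiently small. In terms written $O(\eta)$, everything except $\eta$ is held fixed. Put $S=[\frac12,\frac12+\eta)$, and give $u\in S$ the letter of $(u-\frac12)/\eta$.

For each $k\le p-1$, number the words of length $k$ as $\iota(\omega)=0,1,2,\dots$ and set

$$
\alpha(\omega)=ks+\eta\,\iota(\omega),\qquad S^\pm_\omega=S\pm\alpha(\omega),\qquad S^\pm_k=\bigcup_{|\omega|=k}S^\pm_\omega.
$$

These unions are disjoint and lie in $(\frac13,\frac23)$. Also $S_0^\pm=S$.

**Step 2: The first $p-1$ AR-copulas.** Let $1\le k<p$. For $|\omega|=k-1$ and $u\in S$ with letter $l$, define

$$
\sigma_k(u-\alpha(\omega))=\alpha(l\omega)-\alpha(\omega),\qquad
\bar\sigma_k(u+\alpha(\omega))=\alpha(\omega l)-\alpha(\omega).
$$

These values are $s+O(\eta)$. On $[\frac34,1]$, let each function equal the constant that makes its integral over $[0,1]$ vanish. This constant is $O(\eta)$. Elsewhere let both functions be zero. Their primitives $\Sigma_k$ and $\bar\Sigma_k$, started at $0$, are $O(\eta)$ and vanish at $1$.

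With $\chi(u)=\min\{1,4u,4(1-u)\}$, put

$$
C_k(u,v)=uv+\chi(u)\Sigma_k(v)-\bar\Sigma_k(u)\chi(v).
$$

This function has the boundary values of a copula, and its density is within $9s$ of one. It is therefore a copula. On $(\frac14,\frac34)^2$ we have $\partial_2C_k=u+\sigma_k(v)$ and $\partial_1C_k=v-\bar\sigma_k(u)$.

Suppose that $U_{t-k},\dots,U_t\in S$ have letters $l_{t-k},\dots,l_t$. Induction in Eq. (1) then gives

$$
F^k_t=U_t+\alpha(l_{t-k}\cdots l_{t-1}),\qquad B^k_t=U_{t-k}-\alpha(l_{t-k+1}\cdots l_t). \tag{22}
$$

For arbitrary values of the series we still have

$$
\begin{aligned}
F^k_t-F^{k-1}_t&=s\,\chi(F^{k-1}_t)\,1\{B^{k-1}_{t-1}\in S^-_{k-1}\}+O(\eta),\\
B^{k-1}_{t-1}-B^k_t&=s\,\chi(B^{k-1}_{t-1})\,1\{F^{k-1}_t\in S^+_{k-1}\}+O(\eta).
\end{aligned} \tag{23}
$$

Up to $O(\eta)$, both $F^{p-1}_t-U_t$ and $U_t-B^{p-1}_{t+p-1}$ therefore lie in $[0,(p-1)s]$. Given the past, $F^{p-1}_t$ is a continuous and strictly increasing function of $U_t$.

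**Step 3: The last AR-copula.** For $|\omega|=p-1$ and $v\in S^-_\omega$, let the probability density $c_p(\cdot,v)$ consist of three parts:

- mass $j_\omega/J$, spread uniformly on $[0,\frac14]$;
- mass $1/J$ on $S^+_\omega$, with the shape of $\varrho_\omega$ rescaled to that interval;
- mass $(J-1-j_\omega)/J$, spread uniformly on $[\frac34,1]$.

Put $\zeta(u)=\int_{S^-_{p-1}}c_p(u,v)\,dv$. The intervals $S^+_\omega$ are disjoint, so $\zeta\le K/J<\frac12$ on $S^+_{p-1}$. Elsewhere $\zeta=O(\eta)$. For $v\notin S^-_{p-1}$, set

$$
c_p(u,v)=\frac{1-\zeta(u)}{1-|S^-_{p-1}|}.
$$

Both margins of $c_p$ are then uniform. For these remaining $v$ we have $c_p\ge\frac12$ and $\partial_2C_p(u,v)=u+O(\eta)$.

In the model, $F^{p-1}_t$ is the $V_t$-quantile of $c_p(\cdot,B^{p-1}_{t-1})$.

**Step 4: A closed set on which the model is exact.** Let $\Gamma$ be the set of states with $U_{t-p},\dots,U_{t-1}\in S$ and $\lfloor Jw_{t-1}\rfloor=j_\omega$, where $\omega$ is the word of the last $p-1$ values.

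For such a state, Eqs. (21) and (22) give $B^{p-1}_{t-1}\in S^-_\omega$ and $V_t=(j_\omega+w_t)/J$. Hence, almost surely,

$$
F^{p-1}_t=\tfrac12+\alpha(\omega)+\eta\xi,\qquad\text{where }\int_0^\xi\varrho_\omega(u)\,du=w_t.
$$

By Eq. (22) and strict monotonicity, $U_t=\frac12+\eta\xi$. By the definition of $j_\omega$, the new state is again in $\Gamma$. Thus $\Gamma$ is closed. On it, $(U_t-\frac12)/\eta$ follows the target transition law, and $w_t$ is its conditional probability integral transform.

**Step 5: The set $\Gamma$ is reached from every state.** Call a time $t\ge1$ *free* if $B^{p-1}_{t-1}\notin S^-_{p-1}$. We first show:

$$
\text{if neither }t\text{ nor }t+p\text{ is free, then }U_{t-1}\in S. \tag{24}
$$

As $t+p$ is not free, $B^{p-1}_{t+p-1}=\frac12-(p-1)s+O(\eta)$. Hence $\frac12-ps\le U_t\le\frac12+O(\eta)$, and so $F^{p-1}_t\in(\frac14,\frac34)$. As $t$ is not free, Step 3 forces $F^{p-1}_t=\frac12+(p-1)s+O(\eta)$. All $p-1$ indicators in the first line of Eq. (23) must therefore equal one. The one with $k=1$ says that $U_{t-1}\in S$, which proves Eq. (24).

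Now start from any state at time $0$, and put $T=p^2+3p+2$. With probability $J^{-T}$ we have $w_1,\dots,w_{T-1}<1/J$ and $\lfloor Jw_T\rfloor=K$. On this event, $V_t<1/J\le\frac15$ for $2\le t\le T$. There are two cases.

*Case 1: no time in $[2,2p+2]$ is free.* By Eq. (24), $U_1,\dots,U_{p+1}\in S$. Let $\omega$ be the word of $U_2,\dots,U_p$. Eq. (22) and Step 3 give $\lfloor JV_{p+1}\rfloor=j_\omega$. By Eq. (21), this number equals $\lfloor Jw_p\rfloor$. The state at time $p$ is therefore in $\Gamma$.

*Case 2: some time $t_0\in[2,2p+2]$ is free.* If $t\in[2,T]$ is free, then $U_t<\frac14$, and so $t+p$ is free. By Eq. (24), one of $t+1$ and $t+1+p$ is also free. For $t<T$, it follows in either case that $t+p+1$ is free.

Every integer that is at least $p^2$ is a sum of terms $p$ and $p+1$. Hence all times in $[t_0+p^2,T]$ are free. It follows that $T+1,\dots,T+p$ are free, whatever the later innovations are.

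Fix a box in $S^p$ of positive volume whose last $p-1$ coordinates spell a word with $j_\omega=K$. Consider values $(U_{T+1},\dots,U_{T+p})$ in this box. At each of these times, $|F^p_t-\frac12|\le ps$. If $\lfloor Jw_{t-1}\rfloor=K$, the value $U_t$ is thus produced by the innovation $w_t=JF^p_t-K$, and

$$
\big|Jw_t-(K+\tfrac12)\big|\le J^2ps=\tfrac1{100}.
$$

So $\lfloor Jw_t\rfloor=K$ again, and the argument repeats. The conditional density at each step is at least $\frac J2(1-9s)^{p-1}\ge1$. The conditional probability of the box is therefore at least its volume. On the box, the state at time $T+p$ lies in $\Gamma$.

**Step 6: Conclusion.** From every state, the chain is in $\Gamma$ at time $T+p$ with probability bounded away from zero. From $\Gamma$, the next $p$ values have a joint density bounded below on $S^p$, and they determine the last innovation. Doeblin's theorem gives i).

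The invariant law is carried by $\Gamma$. By Step 4, $\{(U_t-\frac12)/\eta\}$ is then the stationary target chain. Its margin is uniform, so $\Psi(u)=(u-\frac12)/\eta$ on $S$, and the adjusted series is the target. Parts ii) and iii) hold by construction. Universality follows from Lemma A.2. ∎

### B.4. Proof of Proposition 4: No omnibus test

Average the density of $P_n$ over the cubes of side $1/K$, and mix the result with a small multiple of Lebesgue measure. As $K\to\infty$ along powers of two and the mixing weight tends to zero, these laws converge to $P_n$ in total variation.

By stationarity of $P$, each of them is the $n$-dimensional law of a positive checkerboard chain of order $n-1$. Such a chain belongs to $\mathcal P$. By Proposition 1 and Eq. (3), $P_n$ therefore lies in the total variation closure of $\{Q_n:Q\in\mathcal M(1,1)\}$. Since the test is bounded, the inequality $\mathbb E_Q\chi\le\alpha$ passes to the limit. ∎
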